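# Rank and Error Bounds in Complementary Convex Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every compact set $S\subset R^n$ is the projection of a compact convex set from which a convex cylinder has been removed. We ask how small the rank $k$ of the cylinder can be if the distance to $S$ must be bounded by a multiple of the $\alpha$th power of the violation of the reverse convex constraint. For $k\ge2$ and $0<\alpha\le1$ we prove that all compact subsets of $R^n$ have such a representation if and only if $\alpha<(k-1)/(2n)$ or $\alpha=(k-1)/(2n)\le1/2$. In particular, a representation of rank 2 always exists, while the least rank that always permits exact penalization of Lipschitz objectives is $2n+2$. For compact semialgebraic sets and $n\ge2$ the condition becomes $\alpha(n-1)\le k-1$.

**Key words.** Complementary convex set, rank of nonconvexity, error bound, exact penalty, global optimization.

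## 1. Introduction

Two ideas run through Tuy's account [1] of the complementary convex structure. One, due to Thach [2], is that after adding a variable any closed set can be described by convex constraints and a single reverse convex constraint. The other is that a reverse convex constraint of small rank $k$ confines the global search to a space of dimension $k$. Taken together they raise a question: *if variables may be added freely, how far can the rank be lowered, and at what price?*

EXAMPLE 1. The appendix of [1] writes a closed set $S\subset R^n$ as $\{x: g(x)\le s\le|x|^2\text{ for some }s\}$ with $g$ convex. The constraint $s\le|x|^2$ has rank $n+1$. The function used there satisfies $g(x)-|x|^2\ge d(x,S)^2$ outside $S$, so a violation of size $v$ leaves $x$ within $v^{1/2}$ of $S$.

EXAMPLE 2. Problems with a single concave square [3], or a single product of two linear functions [4], are NP-hard. Thus a constraint of very small rank can encode many discrete choices, provided it is enforced with great precision.

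The examples suggest that the price is paid in the *order* of the representation. This is the exponent $\alpha$ such that a violation $v$ leaves $x$ within $O(v^\alpha)$ of $S$. We determine the price exactly. For $k\ge2$ and $0<\alpha\le1$, all compact subsets of $R^n$ can be represented with rank $k$ and order $\alpha$ if and only if

$$\alpha<\frac{k-1}{2n}\qquad\text{or}\qquad\alpha=\frac{k-1}{2n}\le\frac12 .\tag{1}$$

So rank 2 is always possible, with order $1/(2n)$, and Example 1 is optimal for its rank. Order 1, which is what exact penalization requires, can always be reached with rank $2n+2$ but not always with rank $2n+1$. For compact semialgebraic sets and $n\ge2$ it can be reached with rank $n$, without any constraint qualification, which improves both the rank and the order of Example 1. These are existence results, and the convex sets involved may be hard to optimize over. However, a slightly weaker, approximate form of the reduction of rank can be carried out with explicit linear constraints.

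Degrees and ranks of nonconvexity of d.c. representations were studied by Thach and Konno [5] and in [6]. Pirani [7] has recently determined the least number of curved directions in one component of a smooth d.c. decomposition in the original variables. Error bounds and exact penalties for given d.c. systems are treated in [8], and concave reformulations in a lifted matrix space in [9]. Here we optimize over all lifted representations. The nearest model for this is the work of Lubin, Vielma and Zadik [10] on mixed-integer convex representability, and our lower bounds start from a quantitative form of their midpoint argument. Trading dimension for a Hölder exponent is familiar from the use of space-filling curves in Lipschitz optimization [11]. The equality case of (1) uses the space-filling surfaces of Badger and Palmer [12] and Shchepin [13], which go back to Stong [14].

Section 2 defines the representations and reduces them to a normal form. Section 3 constructs them. Section 4 proves that (1) is necessary and treats smooth and semialgebraic sets. Section 5 gives applications.

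## 2. Lifts of Rank *k*

Throughout, $S\subset R^n$ is nonempty and compact, $k=r+1\ge2$ and $0<\alpha\le1$. The letters $M,c$ denote positive constants which may change from line to line.

DEFINITION 1. A *lift of rank $k$* of $S$ consists of a compact convex set $D\subset R^n\times R^k$ and an open convex set $C$, $\emptyset\ne C\subsetneq R^k$, such that

$$S=\{x:(x,t)\in D\text{ for some }t\notin C\}.$$

Put $v(t)=d(t,R^k\setminus C)$. The lift has *order $\alpha$* if, for some $L>0$,

$$d(x,S)\le L\,v(t)^\alpha\qquad\forall(x,t)\in D.\tag{2}$$

Further variables that do not enter $C$ would add nothing, since they can be projected out of $D$. Rank 1 would give only unions of two convex sets.

REMARK 1. The structure used in [1, Section 5] gives such a lift. Let $S=\{x\in G:\varphi(x)\notin C\}$, where $G$ is compact and convex, the recession cone of $C$ contains $\{t:At\le0\}$ with rank $A=k$, and $A\varphi$ has continuous concave components. After factoring out $\ker A$ we have $C\subset R^k$. We may then take $D=\{(x,t):x\in G,\ At\le A\varphi(x),\ |t|\le\max_G|\varphi|\}$.

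It is convenient to write convex combinations as expectations. A *random point* will always take finitely many values. If $Y'$ is an independent copy of $Y$, then

$$\operatorname{Var}Y:=E|Y|^2-|EY|^2=\tfrac12E|Y-Y'|^2 .\tag{3}$$

DEFINITION 2. An *$(r,\alpha)$-labelling* of a subset $T\subset S$ is a bounded map $y:T\to R^r$, not necessarily continuous, such that for some $L>0$

$$d(EX,S)\le L\,(\operatorname{Var}y(X))^\alpha\quad\text{for every random point }X\text{ of }T.\tag{4}$$

The existence of a labelling persists when $r$ is increased or $\alpha$ is decreased. It is also a local matter:

LEMMA 1. *If $S=T_1\cup\dots\cup T_m$ and each $T_i$ has an $(r,\alpha)$-labelling, then so does $S$.*

*Proof.* Make the $T_i$ disjoint, and translate their labellings so that the ranges are at mutual distance at least 1. Let $y$ be the resulting map on $S$. Given $X$, choose $i$ with $p:=\Pr(X\in T_i)\ge1/m$, and let $X_i$ be $X$ conditioned on $T_i$. By (3),

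$$V:=\operatorname{Var}y(X)\ge p(1-p)+p^2\operatorname{Var}y(X_i).$$

Hence $1-p\le(1-p)^\alpha\le(mV)^\alpha$ and $\operatorname{Var}y(X_i)\le m^2V$. It follows that

$$d(EX,S)\le(1-p)\operatorname{diam}S+d(EX_i,S)\le MV^\alpha.\qquad\square$$

The next proposition shows that nothing is gained by using any $C$ other than a paraboloid.

PROPOSITION 1. *The set $S$ has a lift of rank $r+1$ and order $\alpha$ if and only if it has an $(r,\alpha)$-labelling. In that case one can take $C=\{(y,s)\in R^r\times R:s>|y|^2\}$, with*

$$s\ge|y|^2,\qquad d(x,S)\le L(s-|y|^2)^\alpha\qquad\forall(x,y,s)\in D.\tag{5}$$

*Proof.* Given a labelling, let $D$ be the closed convex hull of the points $(x,y(x),|y(x)|^2)$, $x\in S$. For convex combinations of these points (5) follows from (3) and (4), and it passes to the closure. So $(D,C)$ is a lift of $S$. The function $s-|y|^2$ is Lipschitz on bounded sets and nonpositive outside $C$. Hence it is at most $Mv(y,s)$ on $D$, which gives (2).

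Conversely, let $(D,C)$ be any lift of order $\alpha$. Intersecting $C$ with a large open ball does not change $v$ on $D$, so we may assume that $C$ is bounded. For each $x\in S$ choose $t=t(x)\notin C$ with $(x,t)\in D$. Write $t=w+\lambda u$, where $w\in\partial C$ is the point of $\operatorname{cl}C$ nearest to $t$, $u$ is a unit outer normal at $w$, and $\lambda\ge0$. The numbers $\lambda$ are bounded. The point $z(x)=w+u$ lies on the boundary $Z$ of the convex body $\{z:d(z,C)\le1\}$.

Let primes refer to a second point $x'\in S$. All three terms on the right of

$$|z-z'|^2=|w-w'|^2+2\langle u-u',w-w'\rangle+|u-u'|^2$$

are nonnegative. Since $\langle u,w'-w\rangle\le0$ and $-\langle u,u'\rangle\le\frac12|u-u'|^2$, we get

$$\langle u',w'-t\rangle\le\langle u'-u,w'-w\rangle+\tfrac\lambda2|u-u'|^2\le M|z-z'|^2 .$$

The halfspace $\{\tau:\langle u',\tau-w'\rangle\ge0\}$ misses $C$. Therefore, for any random point $X$ of $S$,

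$$v(Et(X))\le\max\{0,\langle u',w'-Et(X)\rangle\}\le M\,E|z(X)-z'|^2 .$$

Average this over an independent copy $x'$ of $X$. Since $(EX,Et(X))\in D$, (2) and (3) yield

$$d(EX,S)\le M(\operatorname{Var}z(X))^\alpha .$$

Finally, $Z$ is covered by finitely many pieces $Z_i$, each the graph of a Lipschitz function over part of a hyperplane. For $x\in z^{-1}(Z_i)$ let $y(x)$ be the projection of $z(x)$ on that hyperplane. Then $|z-z'|\le M|y-y'|$, so $y$ is an $(r,\alpha)$-labelling of $z^{-1}(Z_i)$. Lemma 1 completes the proof. $\square$

## 3. How to Construct Lifts of a Given Rank

We need codes for the points of a cube such that points with close codes are close.

LEMMA 2. *Let $m,r\ge1$ be integers, and let $0<\beta<r/m$ or $\beta=r/m\le1$. There is a bounded map $q:[0,1]^m\to R^r$ with*

$$|x-x'|\le M|q(x)-q(x')|^\beta\qquad\forall x,x'.\tag{6}$$

*Proof.* The case $\beta=r/m\le1$ is known [12, 13], and a proof is included in the Appendix. Let $\beta<r/m$, so that $\rho:=2^{-r/(m\beta)}<1/2$. Fix binary expansions $x_i=\sum_{j\ge0}b_{mj+i}2^{-j-1}$ $(0\le i<m)$ and set

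$$q_l(x)=\sum_{j\ge0}b_{rj+l}\,\rho^j\qquad(0\le l<r).$$

If the digit sequences of $x$ and $x'$ first differ at index $h$, then $|x-x'|\le2\sqrt m\,2^{-h/m}$ and $|q(x)-q(x')|\ge(1-2\rho)\rho^{h/r}$. Since $\rho^{h\beta/r}=2^{-h/m}$, (6) follows. $\square$

PROPOSITION 2. *If (1) holds, then $S$ has a lift of rank $k$ and order $\alpha$.*

*Proof.* Assume $S\subset[0,1]^n$. Condition (1) is the hypothesis of Lemma 2 for $m=n$ and $\beta=2\alpha$. By (6) and Jensen's inequality,

$$d(EX,S)\le E|X-EX|\le E|X-X'|\le M\,E|q(X)-q(X')|^{2\alpha}\le M(2\operatorname{Var}q(X))^\alpha .$$

Thus $q$ is a labelling of $S$, and Proposition 1 applies. $\square$

The same codes lower the rank of any given lift.

PROPOSITION 3. *If $S$ has a lift of rank $r+1$ and order $\alpha$, and $1\le r'\le r$, then it has a lift of rank $r'+1$ and order $\alpha r'/r$.*

*Proof.* Take a labelling $y$, translated and scaled to have values in $[0,1]^r$. Take $q:[0,1]^r\to R^{r'}$ from Lemma 2 with $\beta=r'/r$. By (3), (6) and Jensen's inequality, $\operatorname{Var}y(X)\le M(\operatorname{Var}q(y(X)))^\beta$. So $q\circ y$ is an $(r',\alpha\beta)$-labelling. $\square$

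## 4. Optimality and Special Classes of Sets

### (I) ARBITRARY COMPACT SETS

A single set is extremal for all $k$ and $\alpha$. Put $c_j=1/\ln(j+e)$ and $a_j=c_j-c_{j+1}$ for $j\ge0$. The $a_j$ are positive and decreasing, and $a_j\sim1/(j\ln^2j)$. Hence

$$\sum_ja_j^\theta=\infty\qquad\text{for }0<\theta<1.\tag{7}$$

Start with $[0,1]$ at level 0. From each interval of level $j$, whose length is $2^{-j}c_j$, remove the open middle interval of length $2^{-j}a_j$. This leaves two intervals of level $j+1$. Let $W$ be the resulting Cantor set.

THEOREM 1. *For $n\ge1$, $k\ge2$ and $0<\alpha\le1$ the following are equivalent:*

(a) *every nonempty compact subset of $R^n$ has a lift of rank $k$ and order $\alpha$;*

(b) *the set $W^n$ has such a lift;*

(c) *condition (1) holds.*

*Proof.* By Proposition 2, only (b) $\Rightarrow$ (c) remains. Let $y$ be an $(r,\alpha)$-labelling of $S=W^n$, and put $\theta=1/(2\alpha)$. A *cell of level $j$* is the intersection of $S$ with a product of $n$ intervals of level $j$. It splits into $2^n$ cells of level $j+1$, its *children*.

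Suppose $x,x'$ lie in different children of a cell of level $j$. In some coordinate they are separated by a removed interval of length $2^{-j}a_j$. Choose $X$ with values in $\{x,x'\}$ so that this coordinate of $EX$ is the midpoint of that interval. Then $d(EX,S)\ge2^{-j-1}a_j$, while $\operatorname{Var}y(X)\le|y(x)-y(x')|^2/4$. By (4),

$$|y(x)-y(x')|\ge2\delta_j,\qquad\delta_j:=(2^{-j-1}a_j/L)^\theta .\tag{8}$$

Note that $\delta_{j+1}\le2^{-\theta}\delta_j$.

We now add up the room that these separations occupy at all levels. Let $B$ be the open unit ball of $R^r$. For a cell $Q$ of level $j$ put $N(Q)=y(Q)+\delta_jB$, a bounded open set. Let $R_j$ be the minimum of $(\operatorname{vol}N(Q)/\operatorname{vol}B)^{1/r}$ over the cells of level $j$. As $Q'$ runs through the children of $Q$, the $2^n$ sets

$$y(Q')+\delta_jB=N(Q')+(\delta_j-\delta_{j+1})B$$

lie in $N(Q)$, and they are disjoint by (8). By the Brunn–Minkowski inequality each has volume at least $(R_{j+1}+\delta_j-\delta_{j+1})^r\operatorname{vol}B$. Therefore

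$$R_j\ge2^{n/r}\left(R_{j+1}+(1-2^{-\theta})\delta_j\right).$$

Iteration gives $R_0\ge(1-2^{-\theta})\sum_j2^{(j+1)n/r}\delta_j$. As $R_0$ is finite,

$$\sum_j2^{j(n/r-\theta)}a_j^\theta<\infty .$$

This is impossible if $\theta<n/r$. By (7) it is also impossible if $\theta=n/r<1$. So either $\theta>n/r$ or $\theta=n/r\ge1$, which is (1). $\square$

REMARK 2. Counting separated labels one level at a time gives only $\alpha\le r/(2n)$, and hence $k\ge2n+1$ for order 1. The last unit in $2n+2$ comes from the sum over all levels.

### (II) SETS WITH SMOOTH BOUNDARY

Let $S=\{x:f(x)\le0\}$ be nonempty and compact, where $f\in C^2(R^n)$ and $\nabla f\ne0$ wherever $f=0$. At each boundary point restrict $\nabla^2f$ to the tangent hyperplane. Let $\nu$ be the largest number of negative eigenvalues of these forms, and $\bar\nu$ the largest number of nonpositive eigenvalues.

THEOREM 2. *For such a set to have a lift of rank $k\ge2$ and order $\alpha\in(0,1]$, it is necessary that $\alpha\nu\le k-1$ and sufficient that $\alpha\bar\nu\le k-1$.*

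*Proof.* Near a boundary point choose orthonormal coordinates $(u,z)\in R^{n-1}\times R$ in which $S$ is given by $z\ge F(u)$, with $F(0)=0$ and $\nabla F(0)=0$. Then $\nabla^2F(0)$ is a positive multiple of the restricted Hessian.

*Sufficiency.* Let $\Pi$ be the orthogonal projection on the span of the eigenvectors of $\nabla^2F(0)$ with nonpositive eigenvalues. For large $M$ the function $F(u)+M|\Pi u|^2$ has positive definite Hessian at 0, so it is convex near 0. If $X=(U,Z)$ is a random point of $S$ in a small ball around the origin, then

$$EZ\ge EF(U)\ge F(EU)-M\operatorname{Var}\Pi U .$$

Hence $d(EX,S)\le M\operatorname{Var}\Pi U$, and $\Pi u$ labels this part of $S$ with order 1. A ball contained in $S$ has a constant labelling. By compactness and Lemma 1, $S$ has a $(\max\{1,\bar\nu\},1)$-labelling. Now apply Propositions 1 and 3.

*Necessity.* Assume $\nu\ge1$ and take a boundary point with $\nu$ negative eigenvalues. Then $F$ is strongly concave on a small ball $U_0$ of a $\nu$-dimensional subspace. For $u,u'\in U_0$, the midpoint of $x=(u,F(u))$ and $x'=(u',F(u'))$ lies at least $c|u-u'|^2$ below the graph. As $F$ is Lipschitz, its distance from $S$ is also at least $c|u-u'|^2$. By (4), any $(r,\alpha)$-labelling satisfies

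$$|y(x)-y(x')|\ge c|u-u'|^{1/\alpha}.$$

For small $\varepsilon$, the ball $U_0$ contains at least $c\varepsilon^{-\nu}$ points at mutual distance at least $\varepsilon$. Their labels are $c\varepsilon^{1/\alpha}$-separated in a fixed bounded subset of $R^r$, so there are at most $M\varepsilon^{-r/\alpha}$ of them. Thus $\alpha\nu\le r$. $\square$

EXAMPLE 3. A thin closed tube around a smooth simple closed curve in $R^n$ has $\bar\nu\le1$. It therefore has a lift of rank 2 and order 1, although its direction of nonconvexity turns with the curve.

### (III) SEMIALGEBRAIC SETS

We use the Yomdin–Gromov parametrization theorem (see [15, Theorem 2.3]) in the following form. A bounded semialgebraic set of dimension at most $m$ is the union of the images of finitely many $C^2$ maps on $(0,1)^m$ whose derivatives up to order two are bounded.

THEOREM 3. *Let $n\ge2$, $k\ge2$ and $0<\alpha\le1$. Every nonempty compact semialgebraic subset of $R^n$ has a lift of rank $k$ and order $\alpha$ if and only if $\alpha(n-1)\le k-1$.*

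*Proof.* The shell $1\le|x|\le2$ has $\nu=n-1$, so necessity follows from Theorem 2. For sufficiency it is enough, by Propositions 1 and 3, to find an $(n-1,1)$-labelling.

By cylindrical decomposition and the compactness of $S$, this set is a finite union of sets $\{(u,z):u\in U,\ \xi(u)\le z\le\eta(u)\}$, where $\xi\le\eta$ are bounded semialgebraic functions on a bounded set $U\subset R^{n-1}$. Parametrize each set $\{(u,\xi(u),\eta(u)):u\in U\}$, whose dimension is at most $n-1$. Then $S$ becomes a finite union of sets

$$T=\{(P^0(y),z):y\in(0,1)^{n-1},\ P^-(y)\le z\le P^+(y)\},$$

where $P=(P^0,P^-,P^+)$ has bounded second derivatives. Label each point of $T$ by one of its parameters $y$.

Let $X$ be a random point of $T$ with label $Y$. Taylor's formula at $EY$ gives $|EP(Y)-P(EY)|\le M\operatorname{Var}Y$. Moreover $EX=(EP^0(Y),\bar z)$ with $EP^-(Y)\le\bar z\le EP^+(Y)$. So $EX$ is within $2M\operatorname{Var}Y$ of the segment of $T$ with parameter $EY$. Lemma 1 finishes the proof. $\square$

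## 5. Applications

**I. Exact penalties.** A lift has order 1 if and only if for every Lipschitz function $f$ on $R^n$ there is $\mu>0$ with

$$\min_{x\in S}f(x)=\min\{f(x)+\mu v(t):(x,t)\in D\}.$$

Indeed, if $f$ has Lipschitz constant $\Lambda$, then $f(x)\ge\min_Sf-\Lambda d(x,S)$, so (2) allows any $\mu>\Lambda L$. For the converse take $f=-d(\cdot,S)$. The least rank that always permits exact penalization is therefore $2n+2$ for compact sets, and $n$ for compact semialgebraic sets $(n\ge2)$.

There is a corresponding statement on concave minimization with few nonlinear variables.

CONSEQUENCE. *Every Lipschitz function $f$ on $[0,1]^n$ can be written as*

$$f(x)=\min\{s-|y|^2:(x,y,s)\in D\}$$

*with $D\subset[0,1]^n\times R^{2n+1}\times R$ compact and convex. For $f=d(\cdot,W^n)$ this is impossible with $y\in R^{2n}$, even if $|y|^2$ is replaced by an arbitrary convex function $h:R^{2n}\to R$.*

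*Proof.* Take $q$ from Lemma 2 with $m=n$, $r=2n+1$ and $\beta=2$. Scale it so that $\Lambda|x-x'|\le\frac12|q(x)-q(x')|^2$. Then

$$f(EX)\le Ef(X)+\Lambda E|X-X'|\le Ef(X)+\operatorname{Var}q(X).$$

Let $D$ be the closed convex hull of the points $(x,q(x),f(x)+|q(x)|^2)$. The inequality says that $s-|y|^2\ge f(x)$ on $D$, and equality holds at the generating points.

A representation of $d(\cdot,W^n)$ with $y\in R^{2n}$ would make $(D,\{s>h(y)\})$ a lift of $W^n$ of rank $2n+1$. It would have order 1 because $h$ is locally Lipschitz. This contradicts Theorem 1. $\square$

**II. The number of convex subproblems.** Take a lift as in (5), and apply the usual grid argument. Let $u$ run through a $\delta$-net of the range of $y$ with $O(\delta^{-r})$ points, and put

$$D_u=\{(x,y,s)\in D:s-2\langle u,y\rangle+|u|^2\le\delta^2\}.$$

The left side of the added linear constraint equals $(s-|y|^2)+|y-u|^2$. So the projections of the convex sets $D_u$ cover $S$ and stay within $L\delta^{2\alpha}$ of it. For any finite convex objective, then,

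$$O\big(\varepsilon^{-(k-1)/(2\alpha)}\big)$$

convex programs produce a point within $\varepsilon$ of $S$ whose value is at most the optimum. The exponent is unchanged by Proposition 3. Once variables may be added, it is this ratio, rather than the rank alone, that bounds the global search.

**III. Lowering the rank by linear constraints.** The Generalized Rank $k$ Property of [1] also asks that the convex subproblems be tractable, which our convex hulls do not guarantee. We therefore give an explicit approximate version of Proposition 3. It combines the folding description of a square [16, 17] with the use of one concave square to enforce many binary choices [3].

PROPOSITION 4. *Let $1\le r'<r$, $0<\beta<r'/r$, and let $N$ be a positive multiple of $rr'$. There is an explicit system of $O(N)$ linear constraints in $y\in[-1,1]^r$, $y'\in[-1,1]^{r'}$, scalars $\sigma,\sigma'$ and $O(N)$ further variables such that:*

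(a) *every $y\in[-1,1]^r$ extends to a solution with $\sigma'=|y'|^2$;*

(b) *every solution has $\sigma'\ge|y'|^2$ and, with $M$ independent of $N$,*

$$0\le\sigma-|y|^2\le M(\sigma'-|y'|^2)^\beta+r4^{-N/r}.$$

Thus $s\le|y|^2$ can be replaced by this system, the linear constraint $s\le\sigma$, and the constraint $\sigma'\le|y'|^2$ of lower rank. No feasible point is lost, and every point admitted satisfies $s\le|y|^2+r4^{-N/r}$.

*Proof.* A *chain* of ratio $\rho$ and length $m$ consists of variables $t_0,\dots,t_m\in[-1,1]$. With it we associate the affine functions

$$u_i=1-\rho+\rho t_{i+1},\qquad\ell=\sum_{i<m}\rho^{2i}\big((1-\rho)^2+2\rho(1-\rho)t_{i+1}\big).$$

By telescoping,

$$\ell-t_0^2+\rho^{2m}t_m^2=\sum_{i<m}\rho^{2i}(u_i+t_i)(u_i-t_i).\tag{9}$$

Introduce $b_0,\dots,b_{N-1}\in[-1,1]$. For each $y_l$ $(0\le l<r)$ take a chain of ratio $1/2$ and length $N/r$, with

$$t_0=y_l,\qquad0\le u_i\pm t_i\le1\pm b_{ri+l}.$$

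Let $\sigma$ be $r4^{-N/r}$ plus the sum of the functions $\ell$ of these chains. Next fix $\rho$ with $2^{-r'/(r\beta)}<\rho<1/2$. For each $y'_l$ $(0\le l<r')$ take a chain of ratio $\rho$ and length $N/r'$, with

$$t_0=y'_l,\qquad t_{N/r'}=0,\qquad u_i\pm t_i\ge(1-2\rho)(1\pm b_{r'i+l}).$$

Let $\sigma'$ be the sum of the functions $\ell$ of these chains.

For (a), put $t_{i+1}=2|t_i|-1$ in the first chains, so that $u_i=|t_i|$. Choose $b_{ri+l}=\pm1$ with $t_i=b_{ri+l}u_i$. In the second chains define $t_i=b_{r'i+l}u_i$ backwards from the last variable. There $1-2\rho\le u_i\le1$, so all constraints hold, and (9) gives $\sigma'=|y'|^2$.

For (b), formula (9) gives

$$0\le\sigma-|y|^2\le r4^{-N/r}+4\sum_h4^{-h/r}(1-b_h^2),$$

$$V:=\sigma'-|y'|^2\ge(1-2\rho)^2\sum_h\rho^{2h/r'}(1-b_h^2).$$

By the second inequality, $1-b_h^2\le(1-b_h^2)^\beta\le M\rho^{-2h\beta/r'}V^\beta$. Substitute this in the first. The resulting geometric series has ratio $4^{-1/r}\rho^{-2\beta/r'}<1$, and (b) follows. $\square$

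## Appendix

We prove Lemma 2 for $\beta=r/m\le1$. The construction is Stong's [14], in the continuous form of [12, 13], and no novelty is claimed for it. It uses a theorem of Remes [18] (see also [19]): a connected self-similar set in Euclidean space which satisfies the open set condition and has similarity dimension $s\ge1$ is the image of $[0,1]$ under a Hölder map of exponent $1/s$.

*Proof.* The case $m=r$ is trivial. Exponents multiply when rescaled codes are composed, so it suffices to treat $m=r+1$.

Let $N=2^r$, and let $F\subset[0,1]^2$ be the attractor of the $2N$ maps

$$(u,w)\mapsto\big((u+a)/N,(w+b)/N\big),\qquad a\in\{0,\dots,N-1\},\quad b\in\{a,N-1-a\}.$$

The open set condition holds, and the similarity dimension is $(r+1)/r$. Let $F_0$ be the union of the two diagonals of the square, and $F_{j+1}$ the union of the images of $F_j$. The sets $F_j$ increase, and each image of $F_0$ meets $F_0$. By induction all $F_j$ are connected, and hence so is the closure $F$ of their union. Let $(u(\cdot),w(\cdot))$ map $[0,1]$ onto $F$ with Hölder exponent $\beta=r/(r+1)$. The map

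$$P(y)=\Big(u(y_0),\dots,u(y_{r-1}),\ \sum_{l<r}2^lw(y_l)\Big),\qquad y\in[0,1]^r,$$

has the same exponent.

Fix $x=(x_0,\dots,x_r)\in[0,1]^{r+1}$, and expand $x_l=\sum_{j\ge1}a_{lj}N^{-j}$ for $l<r$. Any choice of $b_{lj}\in\{a_{lj},N-1-a_{lj}\}$ gives points $(x_l,\sum_jb_{lj}N^{-j})\in F$. The two options for $b_{lj}$ have opposite parity. Hence for each $j$ the $2^r$ possible sums $\sum_l2^lb_{lj}$ represent all residues modulo $N$.

Choosing the digits for $j=J,J-1,\dots,1$ in turn, we can make $\sum_{j\le J}\sum_l2^lb_{lj}N^{-j}$ equal to any multiple of $N^{-J}$ modulo 1. So the compact set $\{\sum_l2^lw_l:(x_l,w_l)\in F\text{ for all }l<r\}$ is dense modulo 1, and therefore contains every value modulo 1. Consequently $P(y)=x+(0,\dots,0,i)$ for some $y\in[0,1]^r$ and some integer $i$ with $|i|\le N$.

Put $q(x)=y+(2i,0,\dots,0)$. For two points with the same $i$, (6) is the Hölder condition for $P$. For two points with different $i$, (6) holds because $|q(x)-q(x')|\ge1$. $\square$

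## References

1. Tuy, H. (1992), The Complementary Convex Structure in Global Optimization, *J. Global Optim.* **2**, 21–40.
2. Thach, P. T. (1993), D.C. Sets, D.C. Functions and Nonlinear Equations, *Math. Programming* **58**, 415–428.
3. Pardalos, P. M. and S. A. Vavasis (1991), Quadratic Programming with One Negative Eigenvalue Is NP-Hard, *J. Global Optim.* **1**, 15–22.
4. Matsui, T. (1996), NP-Hardness of Linear Multiplicative Programming and Related Problems, *J. Global Optim.* **9**, 113–119.
5. Thach, P. T. and H. Konno (1997), On the Degree and Separability of Nonconvexity and Applications to Optimization Problems, *Math. Programming* **77**, 23–47.
6. Konno, H., P. T. Thach, and H. Tuy (1997), *Optimization on Low Rank Nonconvex Structures*, Kluwer.
7. Pirani, F. M. (2026), DC Decompositions and Cutting-Plane Approximation: Geometry and Complexity, arXiv:2609.28319.
8. Le Thi, H. A., T. Pham Dinh, and H. V. Ngai (2012), Exact Penalty and Error Bounds in DC Programming, *J. Global Optim.* **52**, 509–535.
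9. Gabl, M. (2024), Concave Tents: A New Tool for Constructing Concave Reformulations of a Large Class of Nonconvex Optimization Problems, arXiv:2409.18451.
10. Lubin, M., J. P. Vielma, and I. Zadik (2022), Mixed-Integer Convex Representability, *Math. Oper. Res.* **47**, 720–749.
11. Strongin, R. G. and Ya. D. Sergeyev (2000), *Global Optimization with Non-Convex Constraints*, Kluwer.
12. Badger, M. and K. Palmer (2026), Space-Filling Surfaces: Sharp Hölder Continuous Parameterizations from Squares to Cubes, arXiv:2608.21246.
13. Shchepin, E. V. (2026), On Space-Filling Surfaces, arXiv:2610.36766.
14. Stong, R. (1998), Mapping $Z^r$ into $Z^s$ with Maximal Contraction, *Discrete Comput. Geom.* **20**, 131–138.
15. Pila, J. and A. J. Wilkie (2006), The Rational Points of a Definable Set, *Duke Math. J.* **133**, 591–616.
16. Yarotsky, D. (2017), Error Bounds for Approximations with Deep ReLU Networks, *Neural Networks* **94**, 103–114.
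17. Beach, B., R. Hildebrand, and J. Huchette (2020), Compact Mixed-Integer Programming Relaxations in Quadratic Optimization, arXiv:2011.08823.
18. Remes, M. (1998), Hölder Parametrizations of Self-Similar Sets, *Ann. Acad. Sci. Fenn. Math. Diss.* **112**.
19. Badger, M. and V. Vellis (2019), Hölder Parameterization of Iterated Function Systems and a Self-Affine Phenomenon, arXiv:1910.08850.
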